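# Robustness of the global Markov property for mixed graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution that nearly satisfies the conditional independences of a directed acyclic graph (DAG) is near one that satisfies them exactly, however large the state spaces are. This is why DAG models can be tested and scored one independence at a time. Acyclic directed mixed graph (ADMG) models, which allow latent confounding, are tested and scored in the same way, but without such a guarantee.

In this paper, we show that the guarantee holds when every head of the ADMG has at most two vertices, and that it can fail with three. For bi-directed graphs we give a complete classification in terms of the complement graph. The distance to the model is at most a constant times the largest violation if and only if the complement has no induced house, hole, domino or sun. The distance tends to zero with the largest violation if and only if the complement has no induced odd hole, cap or sun. For every other bi-directed graph, including the chain on five vertices, all violations can tend to zero while the loss in log-likelihood stays bounded away from zero.

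*Keywords:* ADMG models, approximate conditional independence, distribution testing, entropy scores

## 1 Introduction

Graphical models are usually learned from local evidence. A procedure tests conditional independences, or adds up conditional mutual informations, and concludes that the whole model fits. For directed acyclic graphs (DAGs) an identity justifies this: the Kullback–Leibler divergence from a distribution to the model is a sum of conditional mutual informations. The identity underlies the method of Chow and Liu (1968) and its finite-sample analysis (Bhattacharyya et al., 2021).

Acyclic directed mixed graphs (ADMGs) describe the independences that remain when some variables are unobserved (Richardson, 2003). Their likelihoods must generally be maximized numerically. Several authors have therefore proposed closed-form scores built from marginal entropies (Andrews et al., 2022; Hu and Evans, 2022, 2024; Lagrange and Isambert, 2024). The consistency results for such scores concern independences that hold exactly. They leave the following question open.

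> If every independence of an ADMG holds approximately, must the distribution be close to one in which they all hold exactly?

For fixed finite state spaces, compactness gives a positive answer. The problem is to obtain a bound that does not depend on the state spaces, as one has for DAGs.

The closest earlier work concerns non-signalling games. With two players, an approximately non-signalling strategy can be repaired at a cost independent of the alphabets (Holenstein, 2009; Ito, 2010; Lancien and Winter, 2016). This corresponds to the graph $1\to2\leftrightarrow3\leftarrow4$. With more players, the repair bounds depend on the game (Buhrman et al., 2014; Arnon-Friedman et al., 2016), and parallel repetition can fail (Holmgren and Yang, 2019). Related questions have been studied for $k$-wise independence (Alon et al., 2003) and quantum Markov chains (Ibinson et al., 2008). Kenig and Suciu (2022) ask when approximate independences imply one another, which is a different problem from repairing them simultaneously. We know of no earlier classification for mixed graphs.

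In this paper we show that the general answer is negative. Let $a,b\in\{1,\dots,N\}$ and $\xi\in\{\pm1\}^N$ be uniform and independent, and put
$$X_1=a,\qquad X_2=(a,\xi_a),\qquad X_3=\xi,\qquad X_4=(b,\xi_b),\qquad X_5=b .$$
The chain $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5$ requires $X_1\perp X_{345}$, $X_{123}\perp X_5$ and $X_{12}\perp X_{45}$. The first two statements hold, and the third fails by a mutual information of $(\log 2)/N$. Nevertheless, the distribution stays a constant distance from the model.

We then determine where such failures occur:

- for general ADMGs, heads of size two never cause a failure, while heads of size three can;
- for bi-directed graphs there are three kinds of behavior, characterized by induced subgraphs of the complement.

Section 2 reviews the required concepts. Section 3 states the classification and the steps of its proof. Section 4 gives consequences for testing and scoring, and Section 5 describes what remains open. The proofs are collected in the appendix.

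## 2 Background

Throughout, $V$ is a set of $n$ vertices and each variable $X_v$ has a finite state space. Distributions need not be positive. We write $AB$ for $A\cup B$, $P_A$ for a marginal of $P$, $d$ for total variation distance, and $[N]$ for $\{1,\dots,N\}$.

### 2.1 Mixed Graphs

An ADMG $\mathcal G$ has directed and bi-directed edges and no directed cycle. Its subgraph induced by $A$ is $\mathcal G_A$. We write $\mathrm{pa}(A)$ and $\mathrm{an}(A)$ for parents and ancestors, with $A\subseteq \mathrm{an}(A)$. A set is *ancestral* if $A=\mathrm{an}(A)$. A *district* is a connected component with respect to bi-directed edges.

**Definition** (*global Markov property*). Disjoint sets $A$ and $B$ are *m-separated* by a third set $C$ if every path between them has a non-collider in $C$ or a collider outside $\mathrm{an}(C)$. A distribution is *Markov* for $\mathcal G$ if $X_A\perp X_B\mid X_C$ for every such triple.

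**Definition** (*head*). A non-empty set $H$ is a *head* if no member is an ancestor of another and $H$ lies in one district of $\mathcal G_{\mathrm{an}(H)}$.

**Proposition 2.1** (Richardson, 2003). *Let $A$ be ancestral and let $v\in A$ have no child in $A$. Let $M$ consist of the district of $v$ in $\mathcal G_A$ and its parents. Then $M\setminus v$ m-separates $v$ from $A\setminus M$. Conversely, fix a topological order. A distribution is Markov if it satisfies these independences whenever $v$ is the last vertex of $A$.*

### 2.2 Constrained Sets

A *bi-directed graph* is an ADMG without directed edges. These are the graphical models of marginal independence (Drton and Richardson, 2008). We write $\Gamma$ for the complement of such a graph, so that the edges of $\Gamma$ join independent variables.

**Definition** (*join, constrained set*). A *join* is a pair $(A,B)$ of disjoint non-empty sets such that $A$ is *complete* to $B$ in $\Gamma$, meaning that all edges between them are present. The union $AB$ is a *constrained set*.

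These are the constrained sets of Andrews et al. (2022) and Hu and Evans (2022), specialized to bi-directed graphs. In a bi-directed graph, $C$ m-separates $A$ from $B$ exactly when $ABC$ can be partitioned into a join $(A',B')$ with $A\subseteq A'$ and $B\subseteq B'$. Hence a distribution is Markov if and only if $X_A\perp X_B$ for every join. We use three consequences:

- the Markov property depends only on the marginals over constrained sets;
- a product of Markov distributions on disjoint vertex sets is Markov;
- passing the coordinates through independent channels preserves the Markov property.

**Definition** (*noise*). An *$\eta$-noise* acts independently on the coordinates and changes each with probability at most $\eta$, whatever its value. It moves any distribution by at most $n\eta$.

### 2.3 Undirected Graphs

We say that $\Gamma$ *contains* a graph if it has that graph as an induced subgraph. The following graphs appear in the classification.

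- A *hole* is a chordless cycle of length at least five. It is odd or even according to its length.
- A *cap* is a chordless cycle of length at least four, together with a vertex adjacent to exactly two of its vertices, which are consecutive. The smallest cap is the *house*, the complement of the five-vertex path.
- The *domino* is a six-cycle with one chord joining opposite vertices.
- A *sun* consists of a clique $x_1,\dots,x_k$, with $k\ge3$, and vertices $y_1,\dots,y_k$, where $y_i$ is adjacent only to $x_i$ and $x_{i+1}$ (indices modulo $k$).

Graphs without odd holes and caps are known as Meyniel graphs (Meyniel, 1976).

**Definition** (*split*). Partition $V$ into $V_1,V_2$, each of size at least two. Let $A_i$ be the set of vertices of $V_i$ with a neighbor on the other side. The partition is a *split* if $A_1$ is complete to $A_2$.

**Definition** (*junction tree*). A *junction tree* for a family of sets is a tree on that family in which the sets containing any given vertex form a subtree.

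### 2.4 Local and Global Defects

**Definition** (*defects*). The *global defect* $\Delta(P)$ is the distance from $P$ to the nearest Markov distribution on the same state space. The *violation* of an m-separation is the distance from $P_{ABC}$ to the nearest distribution with $X_A\perp X_B\mid X_C$. The *local defect* $\varepsilon(P)$ is the largest violation.

**Definition** (*robust graph*). The *modulus* of $\mathcal G$ is
$$\omega_{\mathcal G}(t)=\sup\{\Delta(P):\varepsilon(P)\le t\},$$
where the supremum also ranges over all finite state spaces. The graph is *robust* if $\omega_{\mathcal G}(t)\to0$ as $t\to0$.

We need two elementary facts. The first is the repair step used for two-player games (Ito, 2010; Lancien and Winter, 2016).

**Lemma 2.1.**

1. *Let $P$ be a distribution on $AB$. Let $Q^A$ and $Q^B$ be distributions on $A$ and $B$ that agree on $A\cap B$. Then some $Q$ with these marginals satisfies $d(P,Q)\le d(P_A,Q^A)+d(P_B,Q^B)$.*
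2. *Let $P$ and $Q$ be distributions on $ABC$. If $Q$ satisfies $X_A\perp X_B\mid X_C$ and $P$ violates it by at most $t$, then $d(P,Q)\le4t+d(P_{AC},Q_{AC})+2d(P_{BC},Q_{BC})$.*

We refer to the first operation as *gluing*.

## 3 Robust Graphs

In this section, $c$ and $C$ denote positive constants that depend only on the graph. Our main result classifies all bi-directed graphs.

**Theorem 3.1.** *Let $\mathcal G$ be a bi-directed graph with complement $\Gamma$. Exactly one of the following cases applies.*

1. *$\Gamma$ contains no house, hole, domino or sun. Then $\omega_{\mathcal G}(t)\le Ct$.*
2. *$\Gamma$ contains no odd hole, cap or sun, but contains an even hole or a domino. Then $\mathcal G$ is robust, but $\omega_{\mathcal G}(t)\ge c\sqrt t$ for $0<t\le1$.*
3. *$\Gamma$ contains an odd hole, a cap or a sun. Then $\omega_{\mathcal G}(t)\ge c$ for all $t>0$.*

Bi-directed chains and cycles fall in the first case up to four vertices, and in the third case from five vertices on. The bi-directed triangular prism, whose complement is a six-cycle, falls in the second.

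When directed edges are allowed, head size has a sharp threshold.

**Theorem 3.2.** *If every head of an ADMG $\mathcal G$ has at most two vertices, then $\omega_{\mathcal G}(t)\le Ct$. The graph $1\to2\leftrightarrow3\leftrightarrow4\leftarrow5$, whose heads have at most three vertices, is not robust.*

The first statement covers the simple maximal ancestral graphs of Hu and Evans (2022), whose districts can be arbitrarily large. The rest of this section concerns bi-directed graphs.

### 3.1 Repairing a Distribution

Gluing can combine marginals along a junction tree. The next proposition describes what happens when the constrained sets have no such tree.

**Proposition 3.1.** *Suppose that $n\ge2$, that $\Gamma$ is connected and contains no odd hole, cap or sun, and that $V$ is not constrained. Then at least one of the following holds.*

- *(a) The maximal constrained sets have a junction tree.*
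- *(b) $\Gamma$ has a split with $A_1\ne V_1$ and $A_2\ne V_2$.*
- *(c) $V$ has a partition $L,L'$ such that every maximal constrained set comes from a join $(A,B)$ with $A\subseteq L$ and $B\subseteq L'$, where $\Gamma$ has no edge from $A$ to $L\setminus A$ or from $B$ to $L'\setminus B$.*

*If $\Gamma$ also contains no hole or domino, then (a) holds.*

The last sentence is due to Brandstädt et al. (1997). The remainder is related to the decompositions of Burlet and Fonlupt (1984) and Conforti et al. (1999). We prove the whole statement directly.

In case (c), making $X_L$ independent of $X_{L'}$ leads to a Markov distribution with nearly the right constrained marginals. Its joint distribution may still be far from $P$. The following proposition corrects this.

**Proposition 3.2.** *Let $Q^\circ$ be Markov, with $d(P_S,Q^\circ_S)\le t$ for every constrained set $S$. For every $\eta\in(0,1)$ and integer $J\ge2$, there are an $\eta$-noise $T$ and a Markov distribution $Q$ such that $Q_S=(TQ^\circ)_S$ for every constrained $S$, and*
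$$d(P,Q)\le n\eta+\frac{6^{n+1}}{\eta^{n}J}+4^{n+1}J^Jt .$$

The bound tends to zero with $t$ if $J$ grows slowly enough and $\eta=J^{-1/(n+1)}$. The proof applies Möbius inversion to a dual certificate. Only the terms indexed by subsets of constrained sets survive, and the noise bounds their size independently of the state spaces.

These tools are combined in an induction that preserves one prescribed marginal. Call a set $D$ *closed* if $D=AB$ for a join $(A,B)$ such that no vertex outside $D$ is complete to $A$ or to $B$. Every maximal constrained set is closed.

**Proposition 3.3.** *Suppose that $\Gamma$ contains no odd hole, cap or sun. There is a function $\rho$, depending only on $\Gamma$ and with $\rho(t)\to0$ as $t\to0$, that has the following property.*

*Let $D$ be empty or closed, let $\varepsilon(P)\le t$, and let $R$ be Markov for $\mathcal G_D$ with $d(R,P_D)\le t$. Then there are a Markov distribution $Q$ and a $\rho(t)$-noise $T$ with $Q_D=TR$ and $d(P,Q)\le\rho(t)$.*

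*If $\Gamma$ also contains no hole or domino, one may take $\rho(t)=Ct$.*

### 3.2 Obstructions

The lower bounds place a conflict on a rare event, such as $a=b$ in the introductory example. Approximate independence barely notices this event. Exact independence forces certain marginals to be the same on the event as elsewhere, so the conflict cannot be removed cheaply.

**Proposition 3.4.** *If $\Gamma$ contains an odd hole, a cap or a sun, there is a sequence $P_N$ with $\Delta(P_N)\ge c$ along which $I(X_A;X_B\mid X_C)\to0$ for every m-separation.*

**Proposition 3.5.** *If $\Gamma$ contains an even hole or a domino, then for every $N$ there is a distribution $P_N$ with $\varepsilon(P_N)\le N^{-2}$ and $\Delta(P_N)\ge c/N$.*

## 4 Testing and Scoring

In this section, we apply the classification to the two usual ways of assessing a graph.

### 4.1 Independence Tests

A *tester at distance $\delta$* receives independent samples from $P$. With probability at least $2/3$, it accepts if $P$ is Markov and rejects if $\Delta(P)\ge\delta$.

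**Corollary 4.1.** *Let $\mathcal G$ be a robust bi-directed graph that is not complete, and let every variable have at most $k$ states. Let $\gamma$ be the maximum of $(2|A|+|B|)/3$ over all joins. There is a tester at distance $\delta$ that uses $O_{\mathcal G,\delta}(k^\gamma)$ samples. In case 1 of Theorem 3.1, $O_{\mathcal G}(k^\gamma/\delta^2)$ samples suffice.*

Here $\gamma\le(2n-1)/3$, so the sample size is sublinear in $k^n$. The tester checks each independence separately, at an accuracy that does not depend on $k$. In case 3, no such accuracy certifies that the model fits.

### 4.2 Entropy Scores

Let $\iota(P)$ be the sum of $I(X_A;X_B\mid X_C)$ over all m-separations. In the large-sample limit, the scores of Andrews et al. (2022) and Hu and Evans (2024) measure lack of fit by a fixed linear combination of these terms. The maximized likelihood measures it by
$$\Lambda(P)=\inf\{\mathrm{KL}(P\,\|\,Q):Q\text{ is Markov}\}.$$

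**Corollary 4.2.** *For every ADMG, $\Delta(P)\le\omega_{\mathcal G}\big(\sqrt{\iota(P)/2}\big)$. In case 3 of Theorem 3.1, there is a sequence with $\iota(P_N)\to0$ and $\Lambda(P_N)\ge c$.*

For robust graphs, small conditional mutual informations therefore certify a good fit in total variation. For the other bi-directed graphs, every fixed linear combination of them can miss a constant loss in log-likelihood per observation. This does not contradict the consistency of the scores, which concerns a fixed distribution.

## 5 Discussion

We have shown that approximate independences need not place a distribution near an ADMG model. We identified the head size at which this first happens, and we classified the bi-directed graphs completely.

Two questions remain. We do not classify individual ADMGs that have both directed edges and larger heads. We also do not determine the modulus in case 2 of Theorem 3.1, where our upper bound decays much more slowly than $\sqrt t$. The dependence of the constants on the graph has not been optimized.

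## A Proofs

**Lemma 2.1** (*gluing, and stability of a conditional independence*).

*Proof.* (1) Write lower-case letters for mass functions. On the support of $p$, put
$$p'=p\,\min\{1,\;q^A/p_A,\;q^B/p_B\},$$
and put $p'=0$ elsewhere. The mass removed from $p$ is at most $d(P_A,Q^A)+d(P_B,Q^B)$. The deficits $r^A=q^A-p'_A$ and $r^B=q^B-p'_B$ are non-negative and have a common marginal $r$ on $A\cap B$. Set $q=p'+r^Ar^B/r$, with $0/0=0$. This has the required marginals, and both $p$ and $q$ dominate $p'$.

(2) Let $R$ satisfy the independence, with $d(P,R)\le t$. Passing from $Q=Q_{AC}Q_{B\mid C}$ to $R_{AC}Q_{B\mid C}$ and then to $R$ gives
$$d(Q,R)\le d(Q_{AC},R_{AC})+d(R_CQ_{B\mid C},R_{BC})\le d(Q_{AC},R_{AC})+2d(Q_{BC},R_{BC}).$$
The triangle inequality finishes the proof. ∎

The next five lemmas prepare for Proposition 3.1. **In all five, $\Gamma$ contains no odd hole, cap or sun.** Adjacency refers to $\Gamma$ unless stated otherwise. The first lemma is a standard property of Meyniel graphs.

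**Lemma A.1.** *If a vertex $w$ outside an induced path of odd length is adjacent to both ends, then it is adjacent to the whole path.*

*Proof.* The neighbors of $w$ divide the path into segments. A segment of length at least two forms a chordless cycle with $w$, so its length is even. Hence some segment has length one. If there were also a longer segment, a segment of length one would lie next to a longer one, and together with $w$ they would form a cap. ∎

A *petal* of a cycle is a vertex that lies on none of its chords. A *flower* is a cycle in which every edge has a petal as an endpoint. We identify a flower with the subgraph it induces.

**Lemma A.2.** *A flower of length at least five is bipartite, contains a hole or a domino, and has no split.*

*Proof.* Let $x$ be a vertex of a flower $Z$. If $p,q$ are successive neighbors of $x$ along the path $Z-x$, call the cycle $x,p,\dots,q$ a *sector* of $x$. A sector is a flower in which $x$ is a petal. If $x$ is not a petal of $Z$, its sectors are shorter than $Z$.

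*Bipartiteness.* Take a shortest counterexample $Z$. It has a chord, since there are no odd holes. By minimality, every sector of a non-petal is bipartite, a triangle, or a four-cycle $x,p,y,q$ with chord $pq$.

If all these sectors were bipartite, then $Z$ would have even length and every chord would respect its two-coloring. So some sector is of one of the other two kinds. In either case $Z$ has an *ear*, meaning a vertex whose two neighbors on $Z$ are adjacent. An ear is a petal, and its two neighbors are not.

Let $x',y,x,y',x''$ be consecutive on $Z$, with $y$ an ear. Consider the sector of $x'$ that begins $x',x,y'$.

- If it is bipartite, a shortest cycle in it through the edge $x'x$ forms a cap with $y$.
- If it is a triangle, the petal $y'$ is adjacent to $x'$, so $Z$ has length four.

Both are impossible. Thus $x$ is adjacent to $x''$, and $y'$ is an ear. Repeating this shows that $Z=x_1y_1\cdots x_ky_k$, where $k\ge3$ and every $y_i$ is an ear.

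Suppose that $x_1$ is adjacent to $x_j$, where $2\le j<k$. The sector of $x_1$ that begins at $x_j$ contains the triangle $x_jy_jx_{j+1}$. It therefore has length four, so $x_1$ is adjacent to $x_{j+1}$. By induction and symmetry, the $x_i$ form a clique. Then $Z$ is a sun, a contradiction.

*Hole or domino.* Pass to a shortest flower of length at least five inside the given one. If it has no chord, it is a hole. Otherwise let $x$ be a non-petal, followed on the cycle by $z_1,z_2,\dots$. All sectors of $x$ have length four, so $x$ is adjacent to $z_1,z_3,z_5$. Then $z_1,z_2,z_4$ are petals, and $x,z_1,\dots,z_5$ induce a domino.

*No split.* A flower is 2-connected, so any split has $|A_1|,|A_2|\ge2$. Some edge of $Z$ crosses the split. We may assume that it has a petal $y\in A_1$ as an endpoint, so that $A_2$ consists of the two neighbors $x,x'$ of $y$.

The path $Z-y$ runs from $x$ to $x'$ and visits $V_1$. It can cross the split only along its first and last edges, $xp$ and $qx'$. Hence $p,q\in A_1$, and $px'$ and $qx$ are chords. The edge $xp$ then has no petal, a contradiction. ∎

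A subgraph is *dominated* if some vertex outside it is adjacent to all its vertices.

**Lemma A.3.** *Let $\Gamma$ be connected with at least two vertices. If the maximal constrained sets have no junction tree, then $\Gamma$ has an undominated flower of length at least five.*

*Proof.* Let $\Gamma^2$ join the pairs at distance at most two. Every constrained set is a clique of $\Gamma^2$. The maximal cliques of a chordal graph have a junction tree (Lauritzen, 1996). Hence either $\Gamma^2$ is not chordal, or one of its cliques lies in no constrained set.

First let $y_1,\dots,y_m$ be a chordless cycle of $\Gamma^2$, with $m\ge4$. Whenever $y_i$ and $y_{i+1}$ are not adjacent in $\Gamma$, insert a common neighbor between them. This vertex is neither equal nor adjacent to any other $y_j$, since $y_i,y_{i+1},y_j$ would then form a triangle in $\Gamma^2$. We obtain a flower in which every $y_i$ is a petal. Because $y_1$ and $y_3$ are at distance at least three, it has length at least six and is undominated.

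Now let $Y$ be a minimal clique of $\Gamma^2$ that lies in no constrained set. Then $|Y|\ge3$, the graph $\mathcal G_Y$ is connected, and $Y$ is undominated. Suppose that $y$ is not a cut vertex of $\mathcal G_Y$. The set $Y\setminus y$ lies in a constrained set and is connected in $\mathcal G$, so it lies on one side of a join. Thus some $x_y\notin Y$ is adjacent in $\Gamma$ to every member of $Y$ except $y$.

Suppose that two non-cut vertices $y,y'$ are not adjacent in $\mathcal G$. Extend a shortest path between them in $\mathcal G_Y$ by $x_y$ and $x_{y'}$. This gives an induced path or cycle of $\mathcal G$ with at least five vertices. Then $\Gamma$ contains a house or a five-cycle, which is impossible.

A connected graph with a cut vertex has two non-adjacent non-cut vertices. Hence $\mathcal G_Y$ has no cut vertex and is complete. In particular, $Y$ spans no edge of $\Gamma$.

Choose $y_1,y_2,y_3\in Y$, with corresponding vertices $x_1,x_2,x_3$. The cycle $y_1x_2y_3x_1y_2x_3$ is a flower, so it is bipartite. For every other $y\in Y$, the path $y_1,x_2,y,x_1$ is therefore induced. By Lemma A.1, a vertex dominating the flower would dominate $Y$. So the flower is undominated. ∎

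**Lemma A.4.** *Let $B$ be a connected bipartite induced subgraph. If $w\notin B$ has neighbors of both colors and does not dominate $B$, then $B+w$ has a split.*

*Proof.* Let $N$ be the set of neighbors of $w$ in $B$. Let $Z$ be a component of $B-N$, and let $X\subseteq N$ be the non-empty set of vertices with a neighbor in $Z$.

All members of $X$ have the same color. Otherwise a shortest path through $Z$ between two members of opposite colors would form an odd hole or a cap with $w$.

All members of $X$ also have the same neighbors in $N$. Indeed, suppose that $y\in N$ is adjacent to $x\in X$ but not to $x'\in X$. Then $y\notin X$. Following $y$ by a shortest path from $x$ to $x'$ through $Z$ gives an induced odd path that contradicts Lemma A.1.

Call this common neighborhood $Y$. It is non-empty, because a shortest path from $x\in X$ to a member of $N$ of the opposite color lies in $N$, by Lemma A.1.

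Let $X^*$ be the set of all members of $N$ whose neighborhood in $N$ is $Y$. Let $V_1$ consist of $X^*$ and the components of $B-N$ that have a neighbor in $X^*$. By the preceding argument, these components have no other neighbors in $N$. The edges leaving $V_1$ are therefore exactly the pairs between $X^*$ and $Y\cup\{w\}$. Both sides have at least two vertices, so this is a split. ∎

**Lemma A.5.** *If $\Gamma$ is connected and has an undominated flower of length at least five, then $\Gamma$ is bipartite or has a split.*

*Proof.* Consider the undominated bipartite induced subgraphs that have at least six vertices and no split. One exists by Lemma A.2. Call such a subgraph of maximum size a *core*, and let $B$ be a core.

Since $B$ has no split, it is 2-connected, and no two of its vertices have the same neighbors among the remaining vertices. Consequently each color class has at least three vertices.

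Call $w$ a *twin* of $v\in B$ if $w$ and $v$ have the same neighbors in $B-v$. We count $v$ as its own twin. Suppose that $w\notin B$ has at least two neighbors in $B$. Then $B+w$ has a split, by maximality if it is bipartite and by Lemma A.4 otherwise. Since $B$ has none, the side containing $w$ is a pair $\{w,v\}$. Thus $w$ is a twin of $v$.

Say that $w$ has *anchor* $v$ if it is a twin of $v$, or if $v$ is its only neighbor in $B$. Every vertex with a neighbor in $B$ has exactly one anchor.

Replacing $v$ by one of its twins gives another core. Indeed, the new graph is isomorphic to $B$. A vertex dominating it would be adjacent to all of $B-v$, whereas every anchored vertex is non-adjacent to at least two vertices in the color class of its anchor.

*Claim 1. Vertices $w,w'$ with distinct anchors $u,v$ are adjacent if and only if both are twins and $u$ is adjacent to $v$.*

This is immediate if either vertex lies in $B$. Suppose that it fails for $w,w'\notin B$, and put $B^*=B+w+w'$.

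A split of $B^*$ would have a side $X$ with at most one vertex of $B$. This side cannot be $\{w,w'\}$, because their anchors differ. So it contains one vertex of $B$, which must be the anchor of its other members. By symmetry $X=\{u,w\}$. Then either $w$ is not a twin and has no neighbor outside $X$, or $w$ is a twin and is adjacent to $w'$ exactly when $u$ is. The claim would hold in both cases. Hence $B^*$ has no split, and by maximality it is not bipartite.

If $B+w$ or $B+w'$ is bipartite, this contradicts Lemma A.4. Otherwise $w$ and $w'$ are both twins adjacent to their anchors. Identify the core $B-u+w$ with $B$, and write $N[\cdot]$ for closed neighborhoods in $B$. The neighborhood of $w'$ in this core is $N[v]\mathbin\triangle\{u\}$.

This set contains $v$ and a neighbor of $v$, so it must equal $N[z]$ for some neighbor $z$ of $v$. But $B$ has no triangles and has minimum degree at least two, so $N[v]$ and $N[z]$ differ in at least two vertices. This proves Claim 1.

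*Claim 2. No path with a non-empty interior of unanchored vertices joins two vertices with distinct anchors.*

Choose a shortest such path $w_1,\dots,w_l$ over all cores, and let $u,v$ be the anchors of its ends. Its only possible chord is $w_1w_l$.

If $w_1$ is a twin, replace $u$ by $w_1$. Then $w_1$ becomes the only neighbor of $w_2$ in the core, while $w_l$ keeps its anchor by Claim 1. This gives a shorter path if $l>3$, and contradicts Claim 1 if $l=3$. So neither end is a twin, and by Claim 1 the ends are not adjacent.

Adding the path to $B$ gives a 2-connected graph $B^*$ with no triangle or odd hole. It is therefore bipartite. In a 2-connected graph, every edge crossing a split lies on a four-cycle. No edge of $u,w_1,\dots,w_l,v$ does so. A split of $B^*$ would thus have this entire path on one side, and would restrict to a split of $B$. Hence $B^*$ has no split, contrary to maximality. This proves Claim 2.

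For $v\in B$, let $V_v$ consist of the vertices anchored at $v$ and the components of unanchored vertices adjacent to them. By Claim 2 and connectedness, these sets partition $V$. By Claim 1, the edges leaving $V_v$ are exactly the pairs between twins of $v$ and twins of its neighbors in $B$. So either some $V_v$ is one side of a split, or every $V_v$ is a singleton and $\Gamma=B$. ∎

**Proposition 3.1** (*structure of the constrained sets*).

*Proof.* A *module* is a set whose members all have the same neighbors outside it. Both $\Gamma$ and its complement are connected. By Gallai (1967), the maximal proper modules therefore partition $V$, and contracting them gives a graph $\Gamma_0$ whose proper modules are singletons. The graph $\Gamma_0$ is connected and is isomorphic to an induced subgraph of $\Gamma$.

Consider a join of $\Gamma$. If one of the contracted modules meets both sides, the join lies in the preimage of that module's closed neighborhood, which is a constrained set of $\Gamma_0$. Otherwise the join projects to a join of $\Gamma_0$. Conversely, preimages of joins are joins. Hence the maximal constrained sets of $\Gamma$ are exactly the preimages of those of $\Gamma_0$.

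If the latter have a junction tree, then (a) holds. Otherwise Lemmas A.3 and A.2 show that $\Gamma_0$ contains a hole or a domino, and Lemma A.5 shows that it has a split or is bipartite.

In a split of $\Gamma_0$, the equality $A_i=V_i$ would make $V_i$ a module. So a split lifts to (b). If $\Gamma_0$ is bipartite, the preimages of its color classes give (c). ∎

**Proposition 3.2** (*correction with prescribed marginals*).

*Proof.* Let $T$ resample each coordinate uniformly with probability $\eta$. Put $P'=TP$ and $Q^*=TQ^\circ$. Let $\mathsf K$ consist of the empty set and all subsets of constrained sets. Then $d(P'_S,Q^*_S)\le t$ for $S\in\mathsf K$.

Let $\mathcal Q$ be the non-empty polytope of distributions that agree with $Q^*$ on every $S\in\mathsf K$. All its members are Markov. By the minimax theorem, there is a function $\varphi$ with values in $[0,1]$ such that
$$d(P',\mathcal Q)=\mathbb E_{P'}\varphi-\max_{Q\in\mathcal Q}\mathbb E_Q\varphi .$$
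By linear programming duality, the maximum equals $\mathbb E_{Q^*}H$ for some $H=\sum_{S\in\mathsf K}f_S(x_S)$ with $H\ge\varphi$. In particular, $H\ge0$ and $\mathbb E_{Q^*}H\le1$.

Let $H_U(x_U)$ be the uniform average of $H$ over the coordinates outside $U$. Möbius inversion gives the decomposition of Hoeffding (1948):
$$h_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}H_U,\qquad H=\sum_{S\subseteq V}h_S .$$
If $S\notin\mathsf K$, each summand $f_{S'}$ ignores some coordinate of $S$, so its contributions to $h_S$ cancel in pairs. Thus $h_S=0$ outside $\mathsf K$.

The noise ensures that $Q^*\ge\eta^n\,(Q^*_U\times\text{uniform})$ for every $U$. Since $H\ge0$, we obtain $\mathbb E_{Q^*}H_U\le\eta^{-n}$. Therefore
$$\sum_S\mathbb E_{Q^*}|h_S|\le b:=3^n\eta^{-n}.$$

We now truncate at a level that carries little mass, as in the biting lemma (Brooks and Chacon, 1980). By the pigeonhole principle, some $M\in\{1,J,\dots,J^{J-1}\}$ satisfies
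$$\sum_S\mathbb E_{Q^*}\big[|h_S|\,\mathbb 1\{M<|h_S|\le JM\}\big]\le b/J .$$
Let $\nu$ count the sets $S$ with $|h_S|>M$. Treating the values above $JM$ separately gives $M\,\mathbb E_{Q^*}\nu\le2b/J$. Define
$$\Psi=\sum_{S\in\mathsf K}h_S\,\mathbb 1\{|h_S|\le M\}+2^{n+1}M\nu .$$
If $\nu=0$, then $\Psi=H$. If $\nu\ge1$, then $1\le\Psi\le3\cdot2^nM\nu$. Hence, everywhere,
$$\varphi\le\Psi\le H+3\cdot2^nM\nu .$$

The function $\Psi$ is a sum of at most $2^n$ terms. Each depends only on one $x_S$ with $S\in\mathsf K$, and takes values in an interval of length at most $2^{n+2}M$. Consequently
$$\mathbb E_{P'}\varphi\le\mathbb E_{Q^*}\Psi+4^{n+1}Mt\le\mathbb E_{Q^*}H+6\cdot2^nb/J+4^{n+1}J^Jt .$$
Adding $d(P,P')\le n\eta$ gives the result. ∎

**Proposition 3.3** (*extension from a closed set*).

*Proof.* We use induction on $n$. The case $n=1$ is trivial.

Call a quantity *small* if it is bounded by a function of $\Gamma$ and $t$ that tends to zero with $t$. For the final assertion of the proposition, *small* means at most a constant multiple of $t$. Call a distribution on $W\subseteq V$ *good* if it is Markov for $\mathcal G_W$ and its distance from $P_W$ is small.

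Whenever the induction hypothesis introduces a noise, we apply the same coordinate channels to all distributions constructed so far. They remain good and continue to agree where they agreed before. A bounded number of small noises compose to a small noise, so we suppress them below.

Three operations produce good distributions.

- *Product.* The product of good distributions on the two sides of a join is good, by Lemma 2.1(2).
- *Gluing.* Good distributions on $W_1$ and $W_2$ that agree on the overlap glue to a good distribution, provided that every constrained subset of $W_1W_2$ lies in $W_1$ or in $W_2$.
- *Free extension.* Let $A$ and $A'\ne V$ be disjoint, with no edge of $\Gamma$ between them. A good distribution on $A$ extends to one on $AA'$. To see this, apply the induction hypothesis to $A'$ with $D=\varnothing$, and glue.

*Case 1: $\Gamma$ is disconnected.* Extend $R$ by induction to a component containing $D$. Then use a free extension.

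*Case 2: $V=WW'$ for a join $(W,W')$.* If $D=AB$ is closed, then $D\cap W$ is either all of $W$ or closed in $W$. Indeed, if $A$ or $B$ misses $W$, then $W$ is complete to that side, so $W\subseteq D$. Otherwise $(A\cap W,B\cap W)$ is a join. A vertex of $W\setminus D$ complete to one of its sides would be complete to $A$ or to $B$.

The same holds for $W'$, and $R=R_{D\cap W}\times R_{D\cap W'}$. Extend the two factors by induction and take their product. If $D$ is empty, take the product of good distributions on $W$ and $W'$.

In the remaining cases, Proposition 3.1 applies.

*Case 3: the maximal constrained sets have a junction tree.* The tree has at least two nodes. Root it at a set containing $D$. Let $D_1$ be a non-root leaf, with parent $D_2$. The vertices of $D_1\setminus D_2$ lie in no other maximal constrained set.

Choose $u\in D_1\setminus D_2$ and let $W$ be its component in $\mathcal G_{D_1}$. Put
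$$H=D_1\setminus W,\qquad U=W\setminus D_2 .$$
Then $(W,H)$ is a join. For $h\in H$, the closed neighborhood of $h$ in $\Gamma$ is a constrained set containing $u$. Hence all neighbors of $h$ lie in $D_1$.

We claim that $D_2\setminus H$ is closed in the subgraph on $(D_2\setminus H)\cup U$. This is clear if $D_2$ misses $H$. Otherwise write $D_2=AB$ for a join in which $A$ meets $H$. Then $B\subseteq D_1$, so some $a\in A$ lies outside $D_1$. It follows that $B$ misses $H$, and $(A\setminus H,B)$ is a join. No vertex of $U$ is adjacent to $a$, because such an edge would be a constrained set not contained in $D_1$. No vertex of $U$ is complete to $B$, by the maximality of $D_2$. This proves the claim.

By induction, extend $R$ to a good distribution $Q'$ on $V\setminus U$. By induction again, extend $Q'_{D_2\setminus H}$ to a good distribution $Q''$ on $(D_2\setminus H)\cup U$. This set contains $W$, and it is a proper subset of $V$ because it misses $H$.

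The product $Q''_W\times Q'_H$ is good on $D_1$. It agrees with $Q'$ on $D_1\setminus U$, since $X_{W\setminus U}\perp X_H$ under $Q'$. Every constrained set lies in $D_1$ or in $V\setminus U$, so gluing finishes this case.

*Case 4: there is a split with $A_1\ne V_1$ and $A_2\ne V_2$.* Vertices of $V_1\setminus A_1$ and $V_2\setminus A_2$ are at distance at least three. So every constrained set lies in one of the proper subsets $V_1A_2$ and $V_2A_1$. By symmetry assume that $D\subseteq V_1A_2$, and extend $R$ to a good distribution $Q'$ on that set.

Let $A'$ be the set of vertices of $V_2\setminus A_2$ that are complete to $A_2$. Freely extend $Q'_{A_1}$ to $A_1A'$, and take the product with $Q'_{A_2}$. The set $A_1A'A_2$ is closed in $V_2A_1$, so this distribution extends to $V_2A_1$ by induction. The result agrees with $Q'$ on $A_1A_2$. Glue the two.

*Case 5: alternative (c) holds.* After extending $R$ by induction, we may assume that $D$ is a maximal constrained set. Write $D=AB$ as in (c). Freely extend $R_A$ to $L$ and $R_B$ to $L'$, and let $Q^\circ$ be the product of the extensions.

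Then $Q^\circ$ is Markov and $Q^\circ_D=R$. On each maximal constrained set, it is a product of good distributions across a join, and so is good. Proposition 3.2 now gives the required $Q$.

If $\Gamma$ contains no hole or domino, Cases 1–3 suffice at every stage of the induction. They increase distances by constant factors only, which proves the final assertion. ∎

For the two lower bounds, we may assume that $\Gamma$ is the forbidden subgraph itself. Other variables can be made constant, and marginals of Markov distributions are Markov for induced subgraphs. The next lemma also lets us fix the one-dimensional marginals.

**Lemma A.6.** *For a bi-directed graph, there is a Markov distribution $Q$ with $Q_v=P_v$ for all $v$ and $d(P,Q)\le(n+1)\Delta(P)$.*

*Proof.* Take a nearest Markov distribution. Pass each coordinate independently through the channel given by an optimal coupling of its marginal with $P_v$. Each coordinate changes with probability at most $\Delta(P)$. ∎

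In the next two proofs, $Q$ denotes this distribution and $\delta=d(P,Q)$. It suffices to bound $\delta$ from below.

**Proposition 3.4** (*odd holes, caps and suns*).

*Proof.* By the chain rule, the conditional mutual information of an m-separation is at most the mutual information across the corresponding join. So we need only consider joins.

*Odd holes and caps.* A cap on an odd cycle contains an odd hole. We may therefore assume that $\Gamma$ is a cycle $z,u_0,\dots,u_{2r-1}$ with $r\ge2$, possibly with the chord $u_0u_{2r-1}$.

Let $a,b\in[N]$ and $\xi\in\{\pm1\}^N$ be uniform and independent. Define $P$ by $X_z=\xi$, $X_{u_0}=a$, $X_{u_{2r-1}}=b$, and, for $0<j<2r-1$,
$$X_{u_j}=\begin{cases}(a,\xi_a)& j\text{ even},\\ (b,\xi_b)& j\text{ odd}.\end{cases}$$

A join avoiding $z$ has even indices on one side and odd indices on the other. Its mutual information is at most $I(a,\xi_a\,;\,b,\xi_b)=(\log2)/N$. The independence across a join involving $z$ holds exactly, since it follows from $a\perp(b,\xi)$, $b\perp(a,\xi)$ or $\xi\perp(a,b)$.

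For $i\in[N]$, define the events
$$E_{-1}=\{X_z(i)=-1\},\quad E_0=\{X_{u_0}=i\},\quad E_{2r-1}=\{X_{u_{2r-1}}=i\},\quad E_{2r}=\{X_z(i)=1\},$$
and $E_j=\{X_{u_j}=(i,(-1)^j)\}$ for $0<j<2r-1$. Put
$$F_j=E_{j+1}\setminus E_{j-1}\quad(j=0,1),\qquad F_j=E_{j-1}\setminus E_{j+1}\quad(2\le j\le2r-1).$$

If $E_1\cap E_2$ occurs and no $E_j\cap F_j$ occurs, then successively every $E_j$ occurs. This is impossible, because $E_{-1}$ and $E_{2r}$ are disjoint. The event $F_j$ depends only on neighbors of $u_j$, so the Markov property gives
$$\frac1{4N^2}=Q(E_1\cap E_2)\le\sum_{j=0}^{2r-1}Q(E_j)\,Q(F_j)\le\frac1N\sum_{j=0}^{2r-1}Q(F_j).$$
For fixed $j$, the events $F_j$ for different $i$ are disjoint and have $P$-probability zero. Their total $Q$-probability is thus at most $\delta$. Summing over $i$ gives $\delta\ge1/(8r)$.

*Suns.* We use vertex names for the variables. The construction uses an inconsistent cycle of parity conditions, as in the anticorrelation game (see Lancien and Winter, 2016).

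Let $x=(x_1,\dots,x_k)$ be uniform on $\mathbb Z_N^k$, where $N\ge k$, and let $\Sigma$ be the set of vectors with sum zero. Let $\tau_i(x)$ be the member of $\Sigma$ that agrees with $x$ outside coordinate $i$. Fix signs $\sigma_1,\dots,\sigma_k$ with product $-1$. Each $y_i$ takes values in $\{\pm1\}^\Sigma$. Define
$$F_i=\{y_{i-1}(\tau_i(x))\,y_i(\tau_i(x))\ne\sigma_i\}.$$

If $x\in\Sigma$, let all entries of the $y_i$ be uniform and independent. If $x\notin\Sigma$, let them be uniform subject to no $F_i$ occurring. In the latter case the points $\tau_i(x)$ are distinct, so the conditions involve disjoint pairs of entries. This defines $P$, and $P(F_i)=1/(2N)$.

Each single $y_i$ is independent of $x$. Hence the only joins across which independence can fail have one side $\{x_i\}$ and the other within $\{y_{i-1},y_i\}\cup x_{-i}$. Given $x$ and the indicator of $F_i$, the law of $(y_{i-1},y_i)$ does not depend on $x_i$. The mutual information is therefore at most the entropy of that indicator, which tends to zero.

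Under $Q$, the vector $x$ is uniform and $Q(F_i\mid x)$ does not depend on $x_i$. Given $x\in\Sigma$, the vector $x_{-i}$ is still uniform. Hence $Q(F_i)=Q(F_i\mid x\in\Sigma)$.

When $x\in\Sigma$, every $\tau_i(x)$ equals $x$, so at least one $F_i$ occurs. Thus $\sum_iQ(F_i)\ge1$, and $\delta\ge1/k-1/(2N)\ge1/(2k)$. ∎

**Proposition 3.5** (*even holes and the domino*).

*Proof.* Let $\Gamma$ be a cycle $z,u_0,\dots,u_{2m}$ with $m\ge2$. For the domino, take $m=2$ and add the chord $zu_2$.

Let $a,b,\alpha\in[N]$ and $\theta\in\{0,1\}$ be uniform and independent, and put $\alpha'=\alpha+\theta$. Let $s=2\theta-1$ if $a=b$, and otherwise let $s$ be an independent uniform sign. Define $P$ by
$$X_z=b,\qquad X_{u_0}=(a,\alpha),\qquad X_{u_{2m}}=(a,\alpha'),$$
with $X_{u_j}=a$ for the other even $j$, and $X_{u_j}=(b,s)$ for odd $j$.

Every join has one side among the even $u_j$. If this side contains both $u_0$ and $u_{2m}$, the other side is $\{z\}$ and independence holds. Otherwise the first side is a function of $(a,\alpha)$ or of $(a,\alpha')$, and the second is a function of $(b,s)$.

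Now $(a,\alpha)\perp(b,s)$. Also, given $(a,b,\alpha')$, the sign $s$ is uniform unless $a=b$ and $\alpha'\in\{1,N+1\}$. That event has probability $N^{-2}$, so $\varepsilon(P)\le N^{-2}$.

Call the first component of a variable its *index*. For a vertex $w$, let $F_w$ be the event that both of the following hold:

- the two neighbors of $w$ on the cycle take a pair of values of $P$-probability zero;
- one of these neighbors has the same index as $w$.

Under $Q$, the index of $w$ is uniform and independent of these neighbors, so $Q(F_w)\le2\delta/N$. Put $F=\bigcup_wF_w$.

Outside $F$, equality of the indices along one edge propagates around the cycle. When it does, all the odd vertices carry the same sign, and the second components of $u_0$ and $u_{2m}$ satisfy $\alpha'-\alpha\in\{0,1\}$.

Write $s_j$ for the sign at $u_j$. Let $E$ and $E'$ be the events that the indices agree on $u_0u_1$ and on $u_{2m-1}u_{2m}$, respectively. Define
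$$H=\mathbb 1_{E'}\,\alpha's_{2m-1}-\mathbb 1_E\,\alpha s_1,$$
and let $\bar H$ be $H$ clipped to $[-1,1]$. Then $|H-\bar H|\le2N\,\mathbb 1_F$.

Under $Q$, each odd variable is uniform on $[N]\times\{\pm1\}$ and independent of its neighbors. Hence $\mathbb E_QH=0$, and so $\mathbb E_Q\bar H\le4n\delta$. Under $P$,
$$\mathbb E_P\bar H=\frac1N\,\mathbb E[\theta(2\theta-1)]=\frac1{2N}.$$
The two expectations of $\bar H$ differ by at most $2\delta$. Therefore $\delta\ge1/((8n+4)N)$. ∎

**Theorem 3.1** (*classification of bi-directed graphs*).

*Proof.* The house is a cap, and every other cap contains a hole. So the three cases are disjoint and exhaustive. The upper bounds are Proposition 3.3 with $D=\varnothing$. The lower bound in case 2 is Proposition 3.5 with $N=\lceil t^{-1/2}\rceil$. Case 3 follows from Proposition 3.4, since Pinsker's inequality bounds each violation by $\sqrt{I(X_A;X_B\mid X_C)/2}$. ∎

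**Theorem 3.2** (*the threshold in head size*).

*Proof.* The graph $1\to2\leftrightarrow3\leftrightarrow4\leftarrow5$ has the same m-separations as the bi-directed five-chain, whose complement is the house. This proves the second statement.

For the first, we use induction on $n$, the case $n=1$ being trivial. Let $\varepsilon(P)\le t$, and let $v$ be the last vertex in a topological order. By induction, there is a distribution $Q'$ that is Markov for $\mathcal G_{V\setminus v}$ and within $O(t)$ of $P_{V\setminus v}$.

For an ancestral set $A\ni v$, let $D(A)$ be the district of $v$ in $\mathcal G_A$, and put $K(A)=\mathrm{an}(D(A))$. Then $D(K(A))=D(A)$. The members of $D(A)$ with no other descendant in $D(A)$ form a head containing $v$. So $K(A)$ is either $\mathrm{an}(v)$ or $\mathrm{an}(\{v,j\})$ for some $j\in D(A)\setminus\mathrm{an}(v)$.

Two incomparable sets of this kind would give a head $\{v,j,j'\}$. Hence the sets $K(A)$ form a chain, as in Hu and Evans (2022):
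$$\mathrm{an}(v)=K_0\subset K_1\subset\dots\subset K_r,\qquad K_i=\mathrm{an}(\{v,j_i\})\quad(i\ge1).$$
Moreover, $K(A)$ is the largest $K_i$ contained in $A$. Put $M_i=D(K_i)\cup\mathrm{pa}(D(K_i))$. The set $K_i\setminus j_i$ is ancestral, with $K(K_i\setminus j_i)=K_{i-1}$, and $M_{i-1}\subseteq M_i\setminus j_i$.

We construct kernels $\kappa_i(x_v\mid x_{M_i\setminus v})$ such that $Q'_{M_i\setminus v}\,\kappa_i$ is within $O(t)$ of $P_{M_i}$. Take $\kappa_0$ to be the conditional distribution under $P$.

Given $\kappa_{i-1}$, apply Proposition 2.1 to $K_i\setminus j_i$. Together with Lemma 2.1(2), it shows that $Q'_{M_i\setminus\{v,j_i\}}\,\kappa_{i-1}$ is within $O(t)$ of $P_{M_i\setminus j_i}$. Glue this distribution to $Q'_{M_i\setminus v}$, and let $\kappa_i$ be the resulting conditional distribution of $X_v$.

Finally, put $Q=Q'\kappa_r$. Proposition 2.1 and Lemma 2.1(2) give $d(P,Q)=O(t)$.

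By Proposition 2.1, $Q$ is Markov once we show that $Q_A=Q'_{A\setminus v}\,\kappa_i$ whenever $K(A)=K_i$. This is clear for $i=r$. Assume it for $i$, and let $K(A)=K_{i-1}$. Then $j_l\notin A$ for all $l\ge i$. The ancestral set $A^+=A\cup K_i$ therefore satisfies $K(A^+)=K_i$, and $j_i$ has no child in it.

In $\mathcal G_{A^+\setminus v}$, the district of $j_i$ and its parents lie in $M_i$. Hence, under $Q'$,
$$X_{j_i}\perp X_{A^+\setminus M_i}\mid X_{M_i\setminus\{v,j_i\}}.$$
Sum $x_{j_i}$ out of $Q_{A^+}=Q'_{A^+\setminus v}\,\kappa_i$. By this independence and the construction of $\kappa_i$, the result is $Q'_{A^+\setminus\{v,j_i\}}\,\kappa_{i-1}$. Marginalizing to $A\supseteq M_{i-1}$ completes the induction. ∎

**Corollary 4.1** (*testing*).

*Proof.* Choose $t\in(0,1]$ with $\omega_{\mathcal G}(t)<\delta$. In case 1, $t$ can be a constant multiple of $\delta$. If $\Delta(P)\ge\delta$, then $\varepsilon(P)>t$. So for some join $(A,B)$, the marginal $P_{AB}$ is at distance more than $t$ from every product distribution.

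Diakonikolas and Kane (2016) test independence on $[K]\times[K']$, where $K\ge K'$, at distance $t$ with
$$O\big(K^{2/3}K'^{1/3}t^{-4/3}+(KK')^{1/2}t^{-2}\big)$$
samples. For each join, this is $O(k^\gamma/t^2)$. Run their test on every join, with enough repetitions for a union bound, and accept if all the tests accept. ∎

**Corollary 4.2** (*scoring*).

*Proof.* Pinsker's inequality gives $\varepsilon(P)\le\sqrt{\iota(P)/2}$ and $\Lambda(P)\ge2\Delta(P)^2$. The first statement follows from the definition of the modulus, and the second from Proposition 3.4. ∎
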